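# Squeezing in Post-Training: A Short Proof in Reciprocal Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2025) model chain-of-thought (CoT) reasoning by a layered Markov chain and state that REINFORCE, RAFT, PPO and GRPO drive the probability of every hard CoT to zero. We give a short, self-contained proof of this *squeezing theorem*. It treats the four algorithms together and allows any step size and any number of hard CoTs. The printed statement needs repair: we show that it fails for some tasks without an easy CoT and for some tasks whose reasoning paths merge. We therefore add two hypotheses, neither of which can be dropped. We also show that the time scale in the statement cannot be an upper bound as the accuracy $\epsilon$ tends to zero, and that on trees it does suffice for moderate $\epsilon$.

## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) can raise a model's average accuracy while erasing the rare solutions that difficult problems require. Bu et al. (2025) formalize this in a Tree-structured Markov Chain (TMC). Their main result, Theorem 3.1, says that four standard finetuning algorithms eventually give every hard CoT arbitrarily small probability.

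Their argument estimates advantages at the base model, determines the sign of each logit update for each algorithm, and carries these signs through training. General convergence proofs for softmax policy gradient offer another route, usually through monotone improvement of the value (Agarwal et al., 2021; Mei et al., 2020; Liu et al., 2024).

Both routes meet obstacles here. Advantages can change sign during training, the reward depends on the whole path, and the clipped update is not the gradient of the expected reward. So we ask:

*Can squeezing be proved without tracking advantages or values?*

Three observations make this possible.

**Observation 1: One Update Rule.** The four algorithms differ only in an increasing function applied to the advantage.

**Observation 2: Reciprocal Coordinates.** The update of a logit $\theta$ carries a factor $e^{\theta}$, which cancels in the variable $e^{-\theta}$. This device is known for gradient flow (Barzdukas et al., 2026; Varre et al., 2026).

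**Observation 3: An Eventual Gap Suffices.** Every state on a valid easy CoT receives an infinite total amount of training. We can therefore wait until the later layers have converged, and then compare rewards directly.

*The theorem thus reduces to one proposition about a single softmax, applied forward and then backward through the layers.*

**Our Contributions.**

- Sec. 2 recalls the model and writes the four algorithms as one recursion.
- Sec. 3 states the squeezing theorem and the proposition behind it. The complete proof is App. B, which uses no outside result.
- Sec. 4 examines the time scale and shows that the added hypotheses cannot be removed. The main proof does not depend on this section.

App. A discusses related work and the origin of each idea.

**Remark on Scope.** Read literally, the original theorem is false (Prop. 4.2). We prove its full conclusion under Assumption 2.3. We also use the usual RAFT gradient, because the formula printed in the original makes the model unlearn the whole task (Remark D.1).

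## 2 Tree-structured Reasoning and Finetuning

### 2.1 CoTs as Paths of a Markov Chain

The next two definitions contain what we need from Bu et al. (2025).

**Definition 2.1 (TMC).** A finite set $S=S_1\sqcup\dots\sqcup S_L$ carries a kernel $P$ from each layer to the next. If $P(x|s)>0$, then $(s,x)$ is an *edge* and $x$ is a *child* of $s$. Each edge either has probability in $[c_1/M,c_2/M]$ or is *sparse*, with probability $o(M^{-2})$. A *CoT* is a path from $S_1$ to $S_L$. It is *hard* if it has a sparse edge and *easy* otherwise.

Write $P(\omega)$ for the product of the edge probabilities along a path $\omega$. We take $L$ fixed and $M$ large, so that for paths of equal length
$$
P(\omega')<P(\omega)\quad\text{if $\omega'$ has a sparse edge and $\omega$ has none.}\tag{1}
$$

**Definition 2.2 (Task).** A task has *questions* $q\in S_1$, drawn with probabilities $\mu(q)>0$, and distinct answers $a_q\in S_L$. Each question has a nonempty set $\mathcal G_q$ of *valid* CoTs from $q$ to $a_q$, which contains every easy CoT from $q$ to $a_q$. On a random instance of $q$, only valid CoTs can be correct, and $o\in\mathcal G_q$ is correct with probability
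$$
r(o)=P(o)\Big/\sum_{o'\in\mathcal G_q}P(o').
$$
We set $r(o)=0$ for invalid $o$. Thus $r$ is the expected $0/1$ reward.

The *core* consists of the states and edges of the valid easy CoTs. A *core tail* from $s$ is a path from $s$ to $S_L$ along core edges.

**Assumption 2.3.**

- **(A1)** Every question has a valid easy CoT.
- **(A2)** If a valid CoT visits a core state $s$, it stays valid when its part after $s$ is replaced by any core tail from $s$.

Condition (A1) says that each question is *common* in the terminology of Bu et al., who assume this in their Proposition 3.2.

Condition (A2) is automatic when the valid CoTs form a *forest*, meaning that two of them that meet before layer $L$ agree up to the meeting point. It also holds when there is one question and every path to its answer is valid, as in the simulation of Bu et al.

### 2.2 Base Model and Update Rule

The model is $\pi_t(\cdot|s)=\operatorname{softmax}\theta_t(s,\cdot)$ on the children of $s$, with $\pi_0=P$. Let $\Pr_t$ and $\mathbb E_t$ refer to a CoT $o$ drawn from $\mu$ and $\pi_t$. Define the *score* of an edge and its mean by
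$$
R_t(s,x)=\Pr\nolimits_t(o\text{ visits }s)\;\mathbb E_t[r(o)\mid o\text{ uses }(s,x)],
\qquad w_t(s)=\sum_x\pi_t(x|s)R_t(s,x).
$$
The advantage is $A_t(s,x)=\mathbb E_t[r\mid s,x]-\mathbb E_t[r\mid s]$, so $R_t-w_t=\Pr_t(o\text{ visits }s)\,A_t$.

With exact advantages and active clipping at level $\kappa\in[0,1)$, the PPO/GRPO direction of Bu et al. (their Eq. (8)) is
$$
\sum_{l<L}\mathbb E_t\big[\phi(A_t(o_l,o_{l+1}))\,\nabla\log\pi_t(o_{l+1}|o_l)\big],
\qquad \phi(v)=v+\kappa|v|.
$$
We have $\partial\log\pi(y|s)/\partial\theta(s,x)=\mathbf 1\{x=y\}-\pi(x|s)$, and $\phi$ is positively homogeneous. A step of size $\eta$ is therefore
$$
\theta_{t+1}(s,x)=\theta_t(s,x)+\eta\,\pi_t(x|s)\Big[\phi\big(R_t(s,x)-w_t(s)\big)-\sum_y\pi_t(y|s)\,\phi\big(R_t(s,y)-w_t(s)\big)\Big].\tag{2}
$$

REINFORCE follows $\mathbb E_t[r(o)\nabla\log\pi_t(o)]$, which gives (2) with $\kappa=0$. RAFT ascends the log-likelihood of the accepted samples, held fixed, so it has the same expected gradient. PPO/GRPO with inactive clipping is also the case $\kappa=0$. Constant factors such as $1/L$ are absorbed into $\eta$.

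## 3 Simplicity Bias of RLVR Finetuning: A Short Proof

Let $f_t(q)$ be the probability that $\pi_t$, started at $q$, does not produce a valid easy CoT. The time scale in the original statement is
$$
T_\epsilon=\eta^{-1}L^2M^L\log(ML/\epsilon).
$$

**Theorem 3.1 (Squeezing Effect).** *Let a task satisfy Assumption 2.3. Run REINFORCE, RAFT, PPO or GRPO in the form (2), with any $\eta>0$ and $\kappa\in[0,1)$. Then $f_t(q)\to0$ for every question $q$. Hence, for every $\epsilon\in(0,1)$ and all sufficiently large $t$:*

1. *every valid hard CoT has probability at most $\epsilon$ given its question;*
2. *every instance whose correct CoTs are all hard has expected reward at most $\epsilon$, and pass@$K$ at most $1-(1-\epsilon)^K$.*

*In particular, these bounds hold at some $t\ge\Omega(T_\epsilon)$, whatever the implied constant.*

***Sketch of Proof.*** All the analysis is in the following statement about one state. It does not require Assumption 2.3.

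**Proposition 3.2 (One Softmax).** *Fix $s\notin S_L$. Let $\alpha_t\in(0,1]$ satisfy $\sum_t\alpha_t=\infty$ and $R_t(s,x)\le\alpha_t$ for all $x$ and $t$.*

*(a) Every child $x$ satisfies $\sum_t\alpha_t\pi_t(x|s)=\infty$.*

*(b) Let $Y$ be a nonempty set of children and let $\gamma>0$. Suppose that for all large $t$,*
$$
R_t(s,y)\ge R_t(s,x)+\gamma\alpha_t\qquad(y\in Y,\ x\notin Y).
$$
*Then $\pi_t(Y|s)\to1$.*

Take $\alpha_t$ to be the probability of reaching $s$ along the beginning of a valid CoT. Part (a) passes the condition $\sum_t\alpha_t=\infty$ forward to every core state. Once the model has learned to stay in the core from layer $l+1$ on, the core edges at layer $l$ have the higher scores, by (1). Part (b) then passes convergence back to layer $l$.

## 4 Limits of the Statement: Time Scale and Hypotheses

**Time Scale.** The original statement bounds $t$ only from below. One might also read it as saying that $O(T_\epsilon)$ steps suffice. That reading is false for small $\epsilon$. On trees it is true for $\epsilon\gtrsim1/M$, which includes the constant $\epsilon$ used in the original proof.

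**Proposition 4.1 (Time Scale).**

*(a) For every task, $\eta$ and $\kappa$, there is $c>0$ with $\pi_t(o)\ge c(1+t)^{-|S|}$ for all CoTs $o$ and all $t$. So the time needed to reach $\pi_t(o)\le\epsilon$ is not $O(\log(1/\epsilon))$.*

*(b) Suppose there is one question, the valid CoTs form a forest, between $1$ and $n$ of them are easy, and at most $nM$ are hard. There are $c,C>0$, depending only on $L,n,\kappa,c_1,c_2$, such that for large $M$, $\eta\le1$ and $1\le\eta T\le e^{cM}$,*
$$
\sum_{t<T}f_t(q)\le C\eta^{-1}M^{L-1}\log(M\eta T).
$$
*Moreover, if $C/M\le\epsilon<1$, then $f_t(q)\le\epsilon$ for some $t\in[T_\epsilon,2T_\epsilon]$.*

In a forest with several questions, each question evolves separately, and (b) applies with step size $\eta\mu(q)$.

**Hypotheses.** The examples below meet all the conditions of the original theorem. In particular, they have $O(1)$ easy CoTs per question and $\Theta(M)$ valid hard CoTs.

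**Proposition 4.2 (Failure without Assumption 2.3).** *For all large $M$, each of the following classes contains a task with a valid hard CoT $o$ such that $\inf_t\pi_t(o)>0$:*

*(a) two-question tasks with $L=3$ that satisfy (A1), for any $\eta$ and $\kappa$;*

*(b) one-question tasks with $L=3$ that satisfy (A2), for any $\eta$ and $\kappa$;*

*(c) one-question tasks of a fixed depth that satisfy (A1), for $\kappa=0$ and any $\eta\le1$.*

***Sketch of Proof.*** In (a), two questions compete for a shared state, and the loser turns to its hard CoTs. In (b), only hard CoTs are rewarded. In (c), the hard CoTs join the fastest-learned parts of different easy CoTs and overtake them. So even restricting to a single common question does not repair the statement.

## 5 Conclusion, Limitations, and Future Work

Squeezing follows from one estimate for a single softmax and two inductions over the layers. The proof needs no smoothness bound, no monotonicity of the value and no estimate of the initial advantages.

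Like the original, our result concerns tabular models with exact expected updates. Condition (A2) is sufficient and cannot simply be deleted, but we do not claim that it is necessary for each individual task. We prove a quantitative upper bound only for forests. Rates for tasks with merging paths are left open.

## A Additional Related Work

**Softmax Policy Gradient.** Agarwal et al. (2021) prove global convergence for small steps, and conservation of the logit sum already appears in their analysis. Mei et al. (2020) obtain matching upper and lower rates of order $1/t$. Prop. 4.1(a) is a crude counterpart of their lower bound. Liu et al. (2024) allow any constant step size. These convergence theorems assume Markov rewards and an initial distribution that charges every state, and they do not cover $\kappa>0$. Wang et al. (2026) treat RAFT-type updates with stale samples in bandits.

**Exploration before Convergence.** Robertson et al. (2025) prove that sampled REINFORCE converges in finite-horizon MDPs for any step size. They first show that every action is tried infinitely often. Our two-part plan follows theirs, and Prop. 3.2(a) is a deterministic analogue of that property. Working backward through the layers is standard dynamic programming; see Klein et al. (2024) for its use with policy gradient.

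**Reciprocal Coordinates.** Barzdukas et al. (2026, Lemma A.2) write softmax gradient flow in the variables $e^{-\theta}$, and we borrow their name for them. Varre et al. (2026) build a potential from differences of these variables. The step we add is estimate (4) below, which uses the mean logit of the better children. It handles discrete steps of any size, changing rewards, ties and clipping together.

## B Details and Proofs of RLVR Finetuning

**Proof of Proposition 3.2.** Drop $s$ from the notation and write (2) as
$$
\theta_{t+1}(x)-\theta_t(x)=\alpha_t\pi_t(x)g_t(x).
$$
Then $\sum_x\pi_t(x)g_t(x)=0$, so $\sum_x\theta_t(x)$ is constant in $t$. The scores lie in $[0,\alpha_t]$ and the slopes of $\phi$ lie in $[1-\kappa,2]$, so $|g_t|\le2\eta$. Put
$$
u_t(x)=e^{-\theta_t(x)},\qquad Z_t=\sum_xe^{\theta_t(x)},\qquad \delta_t=\frac{\alpha_t}{Z_t},\qquad \tau_t=\sum_{j<t}\delta_j .
$$
Thus $\alpha_t\pi_t(x)=\delta_t/u_t(x)$. For $|v|\le2\eta$ we have $1-v\le e^{-v}\le1+e^{2\eta}|v|$. Taking $v=\delta_tg_t(x)/u_t(x)$ gives
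$$
u_t(x)-\delta_tg_t(x)\;\le\;u_{t+1}(x)\;\le\;u_t(x)+2\eta e^{2\eta}\delta_t.\tag{3}
$$

*(a)* By (3), $u_t(x)\le C(1+\tau_t)$ for a constant $C$. Suppose $\tau_t$ were bounded. Then all logits would be bounded below, and hence also above, since their sum is constant. So $Z_t$ would be bounded, and $\sum_t\alpha_t=\infty$ would force $\tau_t\to\infty$, a contradiction. Therefore $\tau_t\to\infty$, and
$$
\sum_t\alpha_t\pi_t(x)\ge\sum_t\frac{\tau_{t+1}-\tau_t}{C(1+\tau_t)}\ge\frac1C\int_0^\infty\frac{d\tau}{1+\tau}=\infty .
$$

*(b)* Let the gap hold for $t\ge t_0$, and put $\gamma'=\eta(1-\kappa)\gamma$. Define
$$
\bar g_t=\frac{\sum_{y\in Y}\pi_t(y)g_t(y)}{\pi_t(Y)},\qquad z_t=\frac1{|Y|}\sum_{y\in Y}\theta_t(y).
$$
For $t\ge t_0$ and $x\notin Y$, the gap gives $g_t(x)\le\bar g_t-\gamma'$. Since $g_t$ has mean zero under $\pi_t$, it follows that $\bar g_t\ge0$. By the AM–GM inequality,
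$$
z_{t+1}-z_t=\delta_t\bar g_t\cdot\frac1{|Y|}\sum_{y\in Y}e^{\theta_t(y)}\ge\delta_t\bar g_t\,e^{z_t}.
$$
So $z_t$ is nondecreasing from $t_0$ on, with increments at most $2\eta$. Hence
$$
\sum_{t\ge t_0}\delta_t\bar g_t\le\sum_{t\ge t_0}e^{-z_t}(z_{t+1}-z_t)\le e^{2\eta}\int_{z_{t_0}}^\infty e^{-z}\,dz<\infty.\tag{4}
$$
For $x\notin Y$, (3) gives $u_{t+1}(x)\ge u_t(x)+\gamma'\delta_t-\delta_t\bar g_t$. Since $\sum_t\delta_t=\infty$, (4) implies $u_t(x)\to\infty$. Finally $Z_t\ge e^{z_t}\ge e^{z_{t_0}}$, so $\pi_t(x)=1/(u_t(x)Z_t)\to0$. ∎

**Proof of Theorem 3.1.** Call a path $p$ *live* if it is an initial segment of a valid CoT. For a core state $s$, let
$$
\alpha_t(s)=\sum_{p\text{ live, ending at }s}\mu(p_1)\pi_t(p)\in(0,1].
$$
Let $r_t(p,x)$ be the expected reward of following $p$, stepping to $x$, and continuing with $\pi_t$. Only live paths can lead to a reward, so
$$
R_t(s,x)=\sum_{p\text{ live, ending at }s}\mu(p_1)\pi_t(p)\,r_t(p,x)\le\alpha_t(s).\tag{5}
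$$

*Step 1: leaving the core lowers the reward.* Let $p$ be live and end at a core state $s\notin S_L$. Let $\omega$ be a core tail from $s$, and let $\omega'$ be a path from $s$ to $S_L$ whose first edge is not in the core. We claim that $r(p\omega)>r(p\omega')$.

By (A2), $p\omega$ is valid, so we may assume that $p\omega'$ is valid too. Take a valid easy CoT $p^\circ\omega^\circ$ through $s$, split at $s$. By (A2), $p\omega^\circ$ is valid, so $\omega^\circ$ and $\omega'$ end at the same answer. If $\omega'$ had no sparse edge, then $p^\circ\omega'$ would be easy and hence valid, which would put the first edge of $\omega'$ in the core. So $\omega'$ has a sparse edge, and (1) proves the claim.

There are finitely many paths, so some $\gamma>0$ satisfies
$$
r(p\omega)\ge r(p\omega')+2\gamma\quad\text{for all such }p,\omega,\omega'.\tag{6}
$$

*Step 2: forward induction.* We show that $\sum_t\alpha_t(s)=\infty$ at every core state. At a question, $\alpha_t(q)=\mu(q)$. If $(s,y)$ is a core edge, then by (A2) a live path to $s$ stays live when extended to $y$. Hence $\alpha_t(y)\ge\alpha_t(s)\pi_t(y|s)$, and Prop. 3.2(a) passes the claim from $s$ to $y$.

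*Step 3: backward induction.* Let $U_t(s)$ be the probability that $\pi_t$, started at a core state $s$, follows a core tail. We show that $U_t(s)\to1$. This is trivial in layer $L$.

Let $Y$ be the set of children joined to $s$ by core edges, and suppose $U_t(y)\to1$ for all $y\in Y$. For large $t$ we have $U_t(y)\ge1-\gamma$. Then for $y\in Y$, $x\notin Y$ and every live $p$ ending at $s$, (6) gives
$$
r_t(p,y)\ge\min_\omega r(p\omega)-\gamma\ge r_t(p,x)+\gamma .
$$
By (5), $R_t(s,y)\ge R_t(s,x)+\gamma\alpha_t(s)$. Prop. 3.2(b) yields $\pi_t(Y|s)\to1$, and so $U_t(s)=\sum_{y\in Y}\pi_t(y|s)U_t(y)\to1$.

By (A1), every question $q$ is a core state. Its core tails are easy, and they are valid by (A2). Hence $f_t(q)=1-U_t(q)\to0$. The probability of a hard CoT is at most $f_t(q)$, and so is the expected reward on an instance that only hard CoTs solve. The pass@$K$ bound follows from the independence of the $K$ samples. ∎

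## C Details and Proofs of the Time Scale

**Proof of Proposition 4.1(a).** At a state with $D$ children, use (3) with $\alpha_t=1$. The logit sum is constant, so $Z_t$ is bounded below. Hence $\tau_t=O(t)$ and $u_t(x)=O(1+t)$. For the same reason,
$$
e^{\theta_t(y)}=\text{const}\cdot\prod_{x\ne y}u_t(x)=O\big((1+t)^{D-1}\big).
$$
Thus $1/\pi_t(x)=u_t(x)Z_t=O((1+t)^D)$. Along a CoT, the numbers $D$ add up to at most $|S|$. ∎

**Proof of Proposition 4.1(b).** Implied constants depend only on $L,n,\kappa,c_1,c_2$. Normalize $\theta_0=\log P$, and write $\Delta$ for the change in one step. For a core state $s\in S_l$ with $l<L$, define at time $t$:

- $d(s)$, the probability of the core path to $s$;
- $b(s)$, the probability of taking a non-core edge from $s$;
- $z(s)$, the mean logit of the core edges from $s$;
- $h(s)=\sum_x\pi_t(x|s)R_t(s,x)$, summed over the non-core edges from $s$.

We prove by induction on $t\le T$ that every non-core logit is within $1$ of its initial value and that no $z(s)$ has decreased.

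Assume this at time $t<T$. The non-core edges from $s$ have base mass at least $1/2$, so their weights $e^\theta$ sum to $\Theta(1)$. The core weights sum to at least $e^{z(s)}\ge c_1/M$. Consequently
$$
1-b(s)\gtrsim1/M,\qquad b(s)\lesssim e^{-z(s)},\qquad \pi_t(x|s)\lesssim P(x|s)\,b(s)\ \text{ on non-core edges}.
$$
At non-core states, $\pi_t\lesssim P$.

Valid easy CoTs have reward $\Theta(1)$. The $O(M)$ valid hard CoTs have reward $O(1/M)$. One that leaves the core at $s$ does not return before layer $L$, and its remaining part has base probability $O(M^{-(L-l)-1})$. Therefore
$$
w_t(s)\gtrsim d(s)M^{-(L-l)},\qquad h(s)\lesssim d(s)b(s)M^{-(L-l)-1}\lesssim w_t(s)b(s)/M.\tag{7}
$$

At any state, the sum subtracted in (2) lies in $[0,2w_t]$, and $-w_t\le\phi(R_t-w_t)\le2R_t-(1-\kappa)w_t$. So
$$
-3\eta\,\pi_t(x|s)w_t(s)\le\Delta\theta(s,x)\le\eta\,\pi_t(x|s)\big[2R_t(s,x)-(1-\kappa)w_t(s)\big].\tag{8}
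$$
Sum (8) over the non-core edges from a core state $s$. Conservation of the logit sum and (7) give, for large $M$,
$$
\Delta z(s)\asymp\eta\,w_t(s)b(s).\tag{9}
$$
In particular $\Delta z(s)\ge0$.

A non-core state $s'$ has $w_t(s')\le\sum_sh(s)$. By (7)–(9), every non-core logit therefore moves by $O(M^{-1}\sum_s\Delta z(s))$ in this step. Also $\Delta z(s)\lesssim\min\{1,\eta e^{-z(s)}\}$, so $\Delta e^{z(s)}\lesssim\eta$. The total increase of each $z(s)$ up to time $t+1$ is thus $O(\log(M\eta T))$.

There are at most $nL$ core states, so each non-core logit has moved by $O(\log(M\eta T)/M)$ in total. This is at most $1$ when $c$ is small and $M$ is large, which closes the induction.

Finally, (7) and (9) give
$$
f_t(q)=\sum_sd(s)b(s)\lesssim\eta^{-1}M^{L-1}\sum_s\Delta z(s).
$$
Summing over $t<T$ proves the bound. For $1/M\le\epsilon<1$, it shows that the average of $f_t(q)$ over $[T_\epsilon,2T_\epsilon]$ is $O(1/M)$. ∎

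## D Details and Proofs of the Counterexamples

In each example, a listed edge has base probability $1/M$, or $M^{-3}$ if it is declared sparse. Each listed nonterminal state spreads its remaining mass equally over $M^3$ new *padding* states. Each nonterminal padding state has $M$ equally likely new children. The original model requires every edge to be used by some task. We meet this by covering each unused edge with a CoT that forms a task of its own.

**Proof of Proposition 4.2(a).** Let $\mu(q_1)=2/3$ and $\mu(q_2)=1/3$. The valid CoTs are $(q_1,s,a_1)$, $(q_2,s,a_2)$ and $(q_2,x_j,a_2)$ for $1\le j\le M$. The edges $(q_2,x_j)$ are sparse.

Prop. 3.2(a) with $\alpha_t=1$ shows that the probabilities of any edge have infinite sum over $t$. At $q_1$, the only nonzero score is a fixed multiple of $\pi_t(a_1|s)$. At $x_j$, it is a fixed multiple of $\pi_t(x_j|q_2)$. Taking that score as $\alpha_t$ in Prop. 3.2(b) gives $\pi_t(s|q_1)\to1$ and $\pi_t(a_2|x_j)\to1$.

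Now apply Prop. 3.2(b) twice with $\alpha_t=1$. At $s$, the score of $a_1$ tends to $2/3$ and all others are at most $1/3$, so $\pi_t(a_1|s)\to1$. At $q_2$, the scores of the $x_j$ then tend to a positive constant and all others tend to $0$. So the hard CoTs from $q_2$ have total probability tending to $1$. By symmetry each has probability tending to $1/M$, and each has positive probability at every finite time. ∎

**Proof of Proposition 4.2(b).** Delete $q_1$ and the edge $(s,a_2)$ from the previous example. The core is empty, so (A2) holds. The arguments at $x_j$ and $q_2$ are unchanged. ∎

**Proof of Proposition 4.2(c).** Let $m=600$ and $L=2m+5$. Let $B_1,B_2,B_1',B_2'$ be disjoint chains of $m$ states each. The valid CoTs are
$$
\begin{aligned}
&(q,\ y,\ v_0,v_1,\dots,v_m,\ s,\ B_i,\ a), && i=1,2,\\
&(q,\ y',\ s',\ B_i',\ v_0',v_1',\dots,v_m',\ a), && i=1,2,\\
&(q,\ x_j,\ s',\ v_1,\dots,v_m,\ s,\ v_1',\dots,v_m',\ a), && 1\le j\le M.
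\end{aligned}
$$
The edges $(q,x_j)$, $(s',v_1)$ and $(s,v_1')$ are sparse. The first four CoTs are easy, with a common reward $r_0$. The others are hard, with reward $M^{-6}r_0$.

As a function of the logits, the expected reward is invariant under permuting the $x_j$, swapping $B_1$ with $B_2$, and swapping primed with unprimed states. The initial logits $\log P$ share these symmetries, and gradient ascent preserves them. So at all times the four easy CoTs are equally likely, as are the $M$ hard ones.

Let $\lambda_t$ and $h_t$ be $\eta\sum\pi_t(o)r(o)$ over the easy and the hard CoTs respectively. Both are at most $1$. Put $\Lambda_t=\sum_{j<t}\lambda_j$.

The update is the sum of an easy part and a hard part. The easy part changes each logit by at most $\lambda_t$. At each state, the hard part raises the logits of the edges on hard CoTs, equally if there are several, and raises no other logit. Hence every edge of a hard CoT satisfies
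$$
\pi_t(\text{edge})\ge e^{-2\Lambda_t}P(\text{edge}).\tag{10}
$$
It suffices to show that $\Lambda_t\le\log M$ for all $t$. Let $I$ be the set of times with $\frac12\log M\le\Lambda_t\le\log M$.

*Shared edges are learned faster.* Let $\nu_t$ be the common probability of the listed edge out of $v_i$ or $v_i'$ for $i\ge1$. Let $\beta_t$ be the same quantity for the states of the four chains. In one step their log-odds increase by
$$
(1+M^{-3})(1-\nu_t)(\lambda_t/2+h_t)\quad\text{and}\quad(1+M^{-3})(1-\beta_t)\lambda_t/4
$$
respectively. Therefore
$$
\nu_t\ge\min\Big\{\frac15,\ \frac{4e^{0.4\Lambda_t}}{5(M-1)}\Big\},\qquad \beta_t\le\frac{e^{0.3\Lambda_t}}{M-1}.
$$
For large $M$, this gives $\nu_t/\beta_t\ge M^{1/21}$ on $I$.

*The hard CoTs then dominate.* Put $\rho_t=\pi_t(y|q)$, and let $\sigma_t$ be the probability of the edge from $s$ into $B_1$. Then $\lambda_t\le4\eta r_0\rho_t\sigma_t\nu_t^m\beta_t^m$.

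A hard CoT has $2m$ edges of probability $\nu_t$. On $I$, its other four edges have product at least $M^{-18}$, by (10). So $h_t\ge\eta r_0M^{-23}\nu_t^{2m}$, and
$$
\lambda_t\le4M^{-5}\rho_t\sigma_th_t\le2M^{-5}(\rho_t^2+\sigma_t^2)h_t\qquad(t\in I).\tag{11}
$$

*The easy CoTs never recover.* Let $D_t=\sum_{j<t}\rho_jh_j$ be the total amount by which the hard parts have lowered $\theta(q,y)$. On $I$,
$$
\rho_t\le e^{\theta_t(q,y)-\theta_t(q,x_1)}\le M^2e^{2\Lambda_t-D_t}\le M^4e^{-D_t}.
$$
The increments of $D_t$ are at most $1$, so as in (4),
$$
\sum_{t\in I}\rho_t^2h_t\le M^4\sum_te^{-D_t}(D_{t+1}-D_t)\le eM^4 .
$$
The same argument at $s$, comparing with the edge $(s,v_1')$, gives $\sum_{t\in I}\sigma_t^2h_t\le eM^4$. By (11), $\sum_{t\in I}\lambda_t\le4e/M<1$.

When $\Lambda_t$ first reaches $\frac12\log M$, if it ever does, it is at most $\frac12\log M+1$. It therefore never exceeds $\frac12\log M+2\le\log M$. ∎

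**Remark D.1 (The Printed RAFT Formula).** Eq. (8) of Bu et al. multiplies each term of the RAFT gradient by $1+\log\pi_t(o_{l+1}|o_l)$. This factor is negative for probabilities below $1/e$.

Consider a one-question task and an edge $(s,a)$ into its answer, with $p_t=\pi_t(a|s)$ and $p_0<1/e$. The printed rule changes $\theta(s,a)$ by $\eta\,w_t(s)(1+\log p_t)(1-p_t)$, and it lowers no other logit at $s$ while $p_t<1/e$. So $p_t$ never increases, and its log-odds fall by at least a fixed multiple of $w_t(s)$ per step.

Either $\sum_tw_t(s)<\infty$, or $p_t\to0$. Since $w_t(s)\le p_t$, both cases give $w_t(s)\to0$. Thus under the printed rule the hard CoTs do vanish, but so does every other valid CoT.
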